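\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\SOL}{SOL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title[Data-compatibility without compactness]{Data-compatibility of the hybrid subgradient method without compactness}
\author{Claude}
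\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hybrid Subgradient Method (HSM) minimizes a convex function over the fixed point set of a nonexpansive operator $T$ on a Hilbert space. Censor, Zaknoon and Zaslavski proved that it reaches data-compatibility, uniformly over its runs, when $T$ has a relatively compact range and all its orbits converge in norm. We dispense with compactness and determine exactly which operators are allowed. The conclusion holds for all well-posed problems and all vanishing nonsummable step-sizes if and only if every orbit of $T$ converges weakly. For nonincreasing step-sizes it holds if and only if every relatively compact orbit converges. Without well-posedness, all but a vanishing weighted fraction of the iterates are compatible in the weak topology. Consequences for string-averaging and for Halpern's iteration are derived.
\end{abstract}

\maketitle

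\section{Introduction}

In many constrained minimization problems the feasible set is accessible only through a nonexpansive operator $T$ of which it is the fixed point set. The Hybrid Subgradient Method (HSM) treats such problems by alternating a normalized subgradient step for the target function $f$ with one application of $T$.

Censor, Zaknoon and Zaslavski \cite{CZZ} call a point \emph{data-compatible} if it is near the solution set and its target value is near the optimal one. Their main theorem says that all iterates of the HSM are data-compatible from some index on, and that this index is the same for all runs. It rests on two hypotheses: the range of $T$ is relatively compact, and every orbit $\{T^jy\}$ converges in norm. The first excludes the projection onto a half-space and, in infinite dimensions, even the projection onto a ball.

We ask which property of $T$ is really responsible for this theorem. Compactness does two jobs in it. It makes the problem well-posed, so that weak approximation of solutions can be upgraded to approximation in norm. It also forces the orbits to converge uniformly, which is what makes the method resilient to the subgradient steps. Some form of well-posedness is unavoidable, but it can come from $f$ instead of $T$. Uniform convergence turns out to be unnecessary, and so does convergence in norm.

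Our main result, Theorem \ref{thm:main}, gives two equivalences. The HSM is uniformly data-compatible for all well-posed problems and all vanishing nonsummable step-sizes \emph{if and only if every orbit of $T$ converges weakly}. For a given nonincreasing sequence of such step-sizes, this is so \emph{if and only if every relatively compact orbit of $T$ converges}. The theorem of \cite{CZZ} is a special case of one implication. Theorem \ref{thm:weak} shows what remains true when well-posedness is dropped as well.

Earlier work that avoids compactness usually restricts either the operator or the target function and step-sizes. Operators with an additional contraction-type property relative to their fixed points are used by Yamada and Ogura \cite{YO}, Helou Neto and De Pierro \cite{HD}, Censor and Zaslavski \cite{CZ}, Cegielski \cite{Ceg} and Iiduka \cite{Iid}; see also Zaslavski's books \cite{Z20,Z21}, which include computational errors. Yamada \cite{Yam} allows any nonexpansive operator, for smooth strongly convex targets and slowly varying step-sizes. The most studied case is $f=\frac12\|\cdot-q\|^2$, which leads to Halpern's iteration \cite{Hal,Wit}. There, arbitrary vanishing nonsummable step-sizes do not work for all operators \cite{Su09}. They are known to work for averaged operators, by Chidume and Chidume \cite{CC} and Suzuki \cite{Su07}, and for strongly nonexpansive ones, by Saejung \cite{Sae}, also in classes of Banach spaces. In Hilbert space both classes are strictly contained in the one that we identify. We know of no earlier characterization of the operators, even for this quadratic target.

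The main new tool is Theorem \ref{thm:visits}: if each orbit converges weakly, then the orbits that start in a bounded set visit a weakly compact set of infeasible points a uniformly bounded number of times. For linear operators this is a form of the Blum--Hanson theorem \cite{BH}, in the Hilbert space version of Jones and Kuftinec \cite{JK} and Akcoglu and Sucheston \cite{AS}. Our proof borrows from the nonlinear ergodic theory of Baillon \cite{Bai}, Br\'ezis and Browder \cite{BB} and Bruck \cite{Bru}. In contrast with the theorem of \cite{BB}, it must handle irregular weights and varying initial points.

Section \ref{sec:dc} contains the compatibility notions, and Section \ref{sec:origin} recalls the theorem that we improve. The algorithm and the hypotheses are introduced in Section \ref{sec:problem}. Section \ref{sec:iterates} studies exact and inexact iterates of $T$, and the main results follow in Section \ref{sec:main}. They are applied to string-averaging in Section \ref{sec:string} and to Halpern's iteration in Section \ref{sec:halpern}.

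\section{Data-compatibility}\label{sec:dc}

Throughout, $H$ is a real Hilbert space, $\wto$ denotes weak convergence, and $B(x,r)$ is a closed ball. We write $d(x,C)$ for the distance to a set $C$, $\one_C$ for its $\{0,1\}$-valued indicator and, if $C$ is closed and convex, $P_C$ for the metric projection. Standard facts on convexity and nonexpansive operators can be found in \cite{BC}.

Let $f:H\to\mathbb R$ attain its minimum $f^*$ over a set $C$, and let $\SOL(f,C)$ be the set of minimizers.

\begin{definition}\textbf{$\tau$-compatibility.}
For $\tau>0$, a point $x$ is \emph{$\tau$-compatible} with the data pair $(C,f)$ if
\begin{equation}\label{eq:comp}
d(x,\SOL(f,C))\le\tau\quad\text{and}\quad |f(x)-f^*|\le\tau .
\end{equation}
\end{definition}

Such a point is $(\tau,\bar L)$-compatible in the sense of \cite{CZZ} for every $\bar L\ge1$.

A sequence $\{x^k\}_{k=0}^\infty$ generated by an iterative process will be called a \emph{run}. It is \emph{$R$-bounded} if $\|x^k\|\le R$ for all $k\ge1$.

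\begin{definition}\textbf{Uniform data-compatibility.}
A process is \emph{uniformly data-compatible} if for all $R,\tau>0$ there is an integer $K$ such that, in every $R$-bounded run, all iterates $x^k$ with $k\ge K$ are $\tau$-compatible.
\end{definition}

Lemma \ref{lem:bounded} will supply the bound $R$ in advance under a mild assumption on the data. We also need a weak counterpart of \eqref{eq:comp}.

\begin{definition}\textbf{$(V,\tau)$-compatibility.}
Let $V$ be a weakly open neighborhood of $0$ and let $\tau>0$. A point $x$ is \emph{$(V,\tau)$-compatible} with $(C,f)$ if $x\in\SOL(f,C)+V$ and $|f(x)-f^*|\le\tau$.
\end{definition}

\section{Origin and motivation}\label{sec:origin}

Call a sequence of step-sizes \emph{admissible} if
\begin{equation}
\{\alpha_k\}_{k=0}^\infty\subset(0,1],\qquad \lim_{k\to\infty}\alpha_k=0,\qquad \sum_{k=0}^\infty\alpha_k=\infty .
\end{equation}
In our terminology, the main result of \cite{CZZ} on the HSM (Algorithm \ref{alg} below) reads as follows.

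\begin{theorem}[{\cite[Theorem 6.1]{CZZ}}]\label{thm:CZZ}
Let $T:H\to H$ be nonexpansive, with $T(H)$ relatively compact and all orbits convergent in norm. Let $f$ be convex and Lipschitz on bounded sets, and let the step-sizes be admissible. Then the HSM is uniformly data-compatible with $(\Fix(T),f)$.
\end{theorem}

Here all runs are $R$-bounded for one $R$, since $x^k\in T(H)$ for $k\ge1$. The proof in \cite{CZZ} first shows that the orbits converge uniformly. Without compactness this step fails, even in the weak topology.

\begin{example}\label{ex:shift}
Let $H=\ell^2$ with basis $e_0,e_1,\dots$, let $W$ be the backward shift ($We_0=0$, $We_{j+1}=e_j$), and let $T=WP_{B(0,1)}$. The range of $T$ is bounded and all orbits converge in norm to the only fixed point $0$. However, $T^ke_k=e_0$ for every $k$. For $f=0$ the runs of the HSM are the orbits of $T$. Hence no index $K$ serves all runs, even if $\tau$-compatibility is weakened to $(V,\tau)$-compatibility.
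\end{example}

So compactness cannot simply be deleted from Theorem \ref{thm:CZZ}. Note, though, that the orbit of $e_k$ passes near $e_0$ only once. Our approach is to bound the number of such visits instead of the time of the last one.

\section{The problem and the algorithm}\label{sec:problem}

From now on $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $F:=\Fix(T)$ is nonempty. A \emph{target function} is a convex function $f:H\to\mathbb R$ that is Lipschitz on bounded sets and for which $S:=\SOL(f,F)$ is nonempty. The sets $F$ and $S$ are closed and convex, $f$ is weakly lower semicontinuous, and $T$ maps each ball centered in $F$ into itself.

\begin{algorithm}\label{alg}\textbf{Hybrid Subgradient Method (HSM)} \cite{CZZ}.

\textbf{Initialization}: Fix admissible step-sizes $\{\alpha_k\}$ and pick $x^0\in H$.

\textbf{Iterative step}: Pick $s^k\in\partial f(x^k)$. Put $g^k:=s^k/\|s^k\|$ if $s^k\ne0$ and $g^k:=0$ otherwise, and set
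\begin{equation}\label{eq:step}
x^{k+1}:=T(x^k-\alpha_kg^k).
\end{equation}
\end{algorithm}

The \emph{unnormalized variant} uses $g^k:=s^k$ in \eqref{eq:step}. We treat both versions together. The two conditions on $T$ are the following.

\begin{condition}\label{cond:weak}
For each $y\in H$, the orbit $\{T^jy\}_{j=0}^\infty$ converges weakly.
\end{condition}

\begin{condition}\label{cond:cpt}
Each orbit $\{T^jy\}_{j=0}^\infty$ that is relatively compact in norm converges in norm.
\end{condition}

Condition \ref{cond:weak} implies Condition \ref{cond:cpt}. If $T(H)$ is relatively compact, both reduce to the hypothesis on orbits in Theorem \ref{thm:CZZ}. By Opial's theorem \cite{Op}, Condition \ref{cond:weak} holds whenever $T^{j+1}y-T^jy\to0$ for all $y$, in particular for averaged and for strongly nonexpansive operators. It also holds for the forward shift on $\ell^2$, for which $\|T^{j+1}y-T^jy\|$ is constant. Proposition \ref{prop:strict} gives another sufficient condition.

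The two conditions are different. Multiplication by $\zeta$ on $L^2$ of the Cantor measure on the unit circle is a unitary operator without eigenvectors, so its only relatively compact orbit is the zero orbit. Its powers do not converge weakly, because the Fourier coefficients of that measure do not tend to zero.

\begin{definition}\label{def:wp}\textbf{Well-posedness.}
The pair $(T,f)$ is \emph{well-posed} if $d(y^n,S)\to0$ whenever $y^n=T^nv^n$ for a bounded sequence $\{v^n\}$, $\{y^n\}$ converges weakly to a point of $S$, and $f(y^n)\to f^*$.
\end{definition}

For constant $f$ this is plainly necessary for uniform data-compatibility. It can be supplied by either member of the pair.

\begin{proposition}\label{prop:wp}
The pair $(T,f)$ is well-posed in each of the following cases.
\begin{enumerate}[\rm(i)]
\item Some power of $T$ maps bounded sets to relatively compact sets. This covers Theorem \ref{thm:CZZ} and all problems with $\dim H<\infty$.
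\item $f=h+c\|\cdot-q\|^t$, where $h$ is convex and continuous, $c>0$, $t\ge1$ and $q\in H$. This covers all strongly convex target functions.
\item $d(T^nv,F)\to0$ uniformly for $v$ in bounded sets, and $d(z^n,S)\to0$ for every bounded sequence $\{z^n\}\subset F$ with $f(z^n)\to f^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y^n\wto y\in S$ be as in Definition \ref{def:wp}. In case (i), $\{y^n\}$ is relatively compact, so $y^n\to y$. In case (ii), both summands are weakly lower semicontinuous and $f(y^n)\to f(y)$. Hence $\|y^n-q\|\to\|y-q\|$, and again $y^n\to y$. In case (iii), take $z^n=P_Fy^n$.
\end{proof}

\section{Exact and inexact iterates}\label{sec:iterates}

This section concerns $T$ alone. We begin with weighted means of orbits. Let $\{y^n\}\subset H$ be bounded, let $w^n=(w^n_k)_{k\ge0}$ be finitely supported probability vectors, and suppose that
\begin{equation}\label{eq:means}
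\max_k w^n_k\to0\qquad\text{and}\qquad \sum_k w^n_kT^ky^n\wto q\qquad(n\to\infty).
\end{equation}
Our aim is to show that $q\in F$ under the conditions of Section \ref{sec:problem}.

Let $\TT$ be the unit circle, with variable $\zeta$. For a finite positive Borel measure $\mu$ on $\TT$, we regard the complex-valued functions in $L^2(\mu)$ as a real Hilbert space with $\ip{\phi}{\psi}=\operatorname{Re}\int\phi\bar\psi\,d\mu$. Two classical facts are used, see \cite[Chapter I]{Kat}. By Herglotz's theorem, a positive definite sequence is the sequence of Fourier coefficients of a finite positive measure. By Wiener's lemma, the moduli of the Fourier coefficients of a finite complex measure without atoms have Ces\`aro limit zero. Note also that $\sigma_N(\zeta):=N^{-1}\sum_{j<N}\zeta^j$ tends to $\one_{\{1\}}$ in $L^2(\mu)$, by dominated convergence.

\begin{lemma}\label{lem:rep}
Assume \eqref{eq:means}. There are a point $p\in F$, a finite positive measure $\mu$ on $\TT$ with $\mu(\{1\})=0$, and a real-linear operator $J:L^2(\mu)\to H$ with $\|J\|\le1$, such that the vectors $u^j:=J\zeta^j$ satisfy $u^0=q-p$ and
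\begin{gather}
\|Ty-p\|^2-2\ip{Ty-p}{u^{j+1}}\le\|y-p\|^2-2\ip{y-p}{u^j},\label{eq:lyap}\\
\ip{u^i}{u^j}\le\ip{u^{i+1}}{u^{j+1}},\label{eq:mono}
\end{gather}
for all $y\in H$ and all integers $i,j\ge0$.
\end{lemma}

\begin{proof}
After a translation, $0\in F$. Write $y^n_k:=T^ky^n$ and $E_n[b_k]:=\sum_kw^n_kb_k$. If $\{b_k\}\subset[0,\beta]$ is nonincreasing, then
\begin{equation}\label{eq:shift}
0\le E_n[b_k-b_{k+j}]\le j\beta\max_kw^n_k .
\end{equation}
This applies, with $\beta$ independent of $n$, to $b_k=\|y^n_{k+i}-z\|^2$ for $z\in F$, and to $b_k=\|y^n_{k+i}-y^n_k\|^2$.

Passing to a diagonal subsequence, we may assume that for all $i,j\ge0$ there are limits
\[
E_n[y^n_{k+j}]\wto q^j,\qquad E_n[\ip{y^n_{k+i}}{y^n_k}]\to\gamma(i).
\]
Thus $q^0=q$. Polarization and \eqref{eq:shift} give $E_n[\ip{y^n_{k+i}}{y^n_{k+j}}]\to\gamma(|i-j|)$. Hence $i\mapsto\gamma(|i|)$ is positive definite, and $\gamma(|i|)=\int\zeta^i\,d\nu$, $i\in\mathbb Z$, for a finite positive measure $\nu$. For finitely many real numbers $t_j$, convexity and weak lower semicontinuity of $\|\cdot\|^2$ yield
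\[
\Big\|\sum_jt_jq^j\Big\|^2\le\lim_nE_n\Big[\Big\|\sum_jt_jy^n_{k+j}\Big\|^2\Big]=\int\Big|\sum_jt_j\zeta^j\Big|^2d\nu .
\]
So $\zeta^j\mapsto q^j$ defines an operator of norm at most one on the closed real span of $\{\zeta^j\}_{j\ge0}$ in $L^2(\nu)$. Extend it by zero on the orthogonal complement, call it $J_0$, and put
\begin{equation}\label{eq:p}
p:=J_0\one_{\{1\}}=\lim_{N\to\infty}J_0\sigma_N=\lim_{N\to\infty}\frac1N\sum_{j<N}q^j .
\end{equation}
Let $\mu$ be the restriction of $\nu$ to $\TT\setminus\{1\}$. Identify $L^2(\mu)$ with the functions in $L^2(\nu)$ that vanish at $1$, and let $J$ be the restriction of $J_0$. Then $u^j=J_0(\zeta^j-\one_{\{1\}})=q^j-p$.

Let $y\in H$ and $z\in F$. Expand $\|Ty-y^n_{k+j+1}\|^2\le\|y-y^n_{k+j}\|^2$ around $z$, apply $E_n$ and let $n\to\infty$. By \eqref{eq:shift},
\begin{equation}\label{eq:z}
\|Ty-z\|^2-2\ip{Ty-z}{q^{j+1}-z}\le\|y-z\|^2-2\ip{y-z}{q^j-z}.
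\end{equation}
Take $z=0$, $y=p$ and average over $j$. By \eqref{eq:p} we get $\|Tp-p\|^2\le0$, so $p\in F$. Now \eqref{eq:z} with $z=p$ is \eqref{eq:lyap}. Finally, put $y=y^n_{k+i}$ in \eqref{eq:lyap}, apply $E_n$ and let $n\to\infty$. The squared norms cancel by \eqref{eq:shift}, and \eqref{eq:mono} remains.
\end{proof}

Whenever we use Lemma \ref{lem:rep} we translate so that $p=0$. Since $\mu(\{1\})=0$, the Ces\`aro means $J\sigma_N$ of the bounded sequence $\{u^j\}$ tend to zero. By \eqref{eq:mono}, we can define
\begin{equation}\label{eq:c}
c(i):=\lim_{j\to\infty}\ip{u^j}{u^{j+i}}=\sup_{j\ge0}\ip{u^j}{u^{j+i}},\qquad i\ge0 .
\end{equation}

\begin{lemma}\label{lem:corr}
In the situation of Lemma \ref{lem:rep}, the following hold.
\begin{enumerate}[\rm(i)]
\item The limit in \eqref{eq:c} is uniform in $i$. Consequently, $u^j\wto0$ implies $c(i)\to0$.
\item Under Condition \ref{cond:weak}, $u^j\wto0$.
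\item Under Condition \ref{cond:cpt}, $N^{-1}\sum_{i<N}|c(i)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $\phi_j:=\zeta^{-j}J^*u^j$ are bounded in $L^2(\mu)$, and $\ip{u^j}{u^{j+i}}=\ip{\phi_j}{\zeta^i}$. If $\phi$ is a weak cluster point of $\{\phi_j\}$, then
\begin{equation}\label{eq:phi}
c(i)=\ip{\phi}{\zeta^i}\quad\text{for all }i\ge0 .
\end{equation}
Given $\eps>0$, Mazur's lemma provides $j_0$ and a convex combination $\psi$ of $\phi_0,\dots,\phi_{j_0}$ with $\|\psi-\phi\|\le\eps$. By \eqref{eq:mono}, for all $j\ge j_0$ and all $i\ge0$,
\[
c(i)\ge\ip{\phi_j}{\zeta^i}\ge\ip{\psi}{\zeta^i}\ge c(i)-\eps\,\mu(\TT)^{1/2}.
\]
This proves uniformity. If $u^j\wto0$, then $c$ is a uniform limit of the null sequences $i\mapsto\ip{u^j}{u^{j+i}}$, hence is a null sequence.

(ii) Iterating \eqref{eq:lyap} from $y=u^j$ gives
\[
\|T^iu^j-u^{j+i}\|^2\le\|u^{j+i}\|^2-\|u^j\|^2\le\eps_j^2,\qquad \eps_j^2:=c(0)-\|u^j\|^2\to0 .
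\]
Thus $\{u^j\}$ is an almost-orbit of $T$ in the sense of \cite{MK}, and it inherits weak convergence in the usual way. Indeed, for $v\in H$ the sequence $i\mapsto\ip{v}{T^iu^j}$ converges, so the upper and lower limits of $l\mapsto\ip{v}{u^l}$ differ by at most $2\eps_j\|v\|$, for every $j$. Hence $\{u^l\}$ converges weakly. Its limit is its Ces\`aro limit, which is $0$.

(iii) Let $\Lambda$ be the countable set of atoms of $\mu$, and split $u^j=a^j+b^j$, where
\[
a^j:=J(\zeta^j\one_\Lambda),\qquad b^j:=J(\zeta^j\one_{\TT\setminus\Lambda}).
\]
We show that $\{a^j\}$ is an orbit of $T$. Since $\Lambda$ is countable and $\mu$ is finite, $\{\zeta^r\one_\Lambda\}_{r\ge0}$ is relatively compact in $L^2(\mu)$. Given $\eps>0$, cover it by finitely many sets of diameter at most $\eps$. One of them contains $\zeta^r\one_\Lambda$ for a set of indices $r$ of positive upper density. Subtracting the least of these indices, we see that
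\[
R_\eps:=\{r\ge0\mid\|(\zeta^r-1)\one_\Lambda\|\le\eps\}
\]
has positive upper density. For $r\in R_\eps$ we have $\|a^{j+r}-a^j\|\le\eps$ for all $j$.

Fix $y\in H$ and $j\ge0$. Since $\ip{v}{b^l}=\ip{J^*v}{\zeta^l\one_{\TT\setminus\Lambda}}$ for $v\in H$, Wiener's lemma shows that
\[
|\ip{y}{b^{j+r}}|+|\ip{Ty}{b^{j+r+1}}|\le\eps
\]
for a set of $r$ of density one, hence for some $r\in R_\eps$. Apply \eqref{eq:lyap} with index $j+r$ and let $\eps\to0$. This gives
\[
\|Ty\|^2-2\ip{Ty}{a^{j+1}}\le\|y\|^2-2\ip{y}{a^j}.
\]
For $y=a^j$ we obtain $\|Ta^j-a^{j+1}\|^2\le\|a^{j+1}\|^2-\|a^j\|^2$. So $\|a^j\|$ is nondecreasing. It is at most $\|a^0\|+\eps$ on the unbounded set $R_\eps$, for every $\eps$, and is therefore constant. Hence $a^{j+1}=Ta^j$ for all $j$.

This orbit is relatively compact, so it converges by Condition \ref{cond:cpt}. Its limit is $\lim_NJ(\sigma_N\one_\Lambda)=0$. As its norm is constant, $a^j=0$ for all $j$. Consequently $\ip{\phi_j}{\zeta^i\one_\Lambda}=\ip{u^j}{a^{j+i}}=0$, and so $\ip{\phi}{\zeta^i\one_\Lambda}=0$. By \eqref{eq:phi}, $c(i)=\ip{\phi}{\zeta^i\one_{\TT\setminus\Lambda}}$, and Wiener's lemma finishes the proof.
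\end{proof}

\begin{proposition}\label{prop:erg}
Assume \eqref{eq:means}. Then $q\in F$ in each of the following cases.
\begin{enumerate}[\rm(i)]
\item The sequence $\{u^j\}$ of Lemma \ref{lem:rep} tends weakly to zero, as it does under Condition \ref{cond:weak}.
\item Condition \ref{cond:cpt} holds, and there are $\beta>0$ and integers $N_n\to\infty$ such that $w^n$ is supported in $[0,N_n)$ and $\max_kw^n_k\le\beta/N_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\delta_n:=\big(\sum_{k,l}w^n_kw^n_l\,|c(|k-l|)|\big)^{1/2}$. Since $|c(i)|\le c(0)$, for every $N$,
\[
\delta_n^2\le(2N+1)c(0)\max_kw^n_k+\sup_{i>N}|c(i)|.
\]
In case (ii) we also have $\delta_n^2\le2\beta N_n^{-1}\sum_{i<N_n}|c(i)|$. By Lemma \ref{lem:corr}, $\delta_n\to0$ in both cases.

Recall that $p=0$, so $u^0=q$. Let $y^n_k=T^ky^n$, take $\rho>\sup_n\|y^n\|$ and fix an integer $M\ge1$. As $\|y^n_k\|$ is nonincreasing in $k$, a finite interval of integers containing the support of $w^n$ splits into at most $M$ intervals on each of which $\|y^n_k\|^2$ varies by at most $\rho^2/M$. Let $I$ be one of them and let $m:=\max I$. For $k\in I$, iteration of \eqref{eq:lyap} gives
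\begin{equation}\label{eq:transport}
2\ip{y^n_k}{q}\le\|y^n_k\|^2-\|y^n_m\|^2+2\ip{y^n_m}{u^{m-k}}\le\frac{\rho^2}{M}+2\ip{y^n_m}{u^{m-k}}.
\end{equation}
By \eqref{eq:c} and the nonnegativity of the weights, $\|\sum_{k\in I}w^n_ku^{m-k}\|\le\delta_n$. Multiply \eqref{eq:transport} by $w^n_k$ and sum over $k\in I$ and over all intervals:
\[
2\Big\langle\sum_kw^n_ky^n_k,\;q\Big\rangle\le\frac{\rho^2}{M}+2M\rho\,\delta_n .
\]
Letting $n\to\infty$ gives $2\|q\|^2\le\rho^2/M$. Since $M$ is arbitrary, $q=0=p\in F$.
\end{proof}

The next theorem replaces the uniform convergence of orbits used in \cite{CZZ}.

\begin{theorem}\label{thm:visits}
Let $B\subset H$ be bounded, and let $D\subset H$ be weakly compact and disjoint from $F$.
\begin{enumerate}[\rm(i)]
\item Under Condition \ref{cond:weak}, $\ \sup_{y\in B}\#\{k\ge0\mid T^ky\in D\}<\infty$.
\item Under Condition \ref{cond:cpt}, $\ \sup_{y\in B}N^{-1}\#\{0\le k<N\mid T^ky\in D\}\to0$ as $N\to\infty$.
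\end{enumerate}
\end{theorem}

\begin{proof}
Every point of $D$ lies in an open half-space whose closure is disjoint from $F$, and finitely many of these cover $D$. So it suffices to prove both claims with $D$ replaced by a closed half-space $G$ disjoint from $F$.

If (i) fails, there are $y^n\in B$ and sets $I_n$ of $n$ indices with $T^ky^n\in G$ for $k\in I_n$. If (ii) fails, there are $\delta>0$, $N_n\to\infty$, $y^n\in B$ and sets $I_n\subset[0,N_n)$ of at least $\delta N_n$ such indices. Let $w^n$ be uniform on $I_n$. The means $\sum_kw^n_kT^ky^n$ are bounded and lie in $G$, so a subsequence converges weakly to some $q\in G$. Proposition \ref{prop:erg} gives $q\in F$, a contradiction.
\end{proof}

To pass to inexact iterates we match the operator with the step-sizes.

\begin{condition}\label{cond:joint}
The sequence $\{\alpha_k\}$ is admissible, and either Condition \ref{cond:weak} holds, or Condition \ref{cond:cpt} holds and $\{\alpha_k\}$ is nonincreasing.
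\end{condition}

\begin{theorem}\label{thm:inexact}
Assume Condition \ref{cond:joint}. Let $B$ and $D$ be as in Theorem \ref{thm:visits}, and let $L,\eps>0$. There is an integer $n_0\ge1$ such that every sequence $\{x^k\}_{k\ge1}\subset B$ with $\|x^{k+1}-Tx^k\|\le L\alpha_k$ for all $k\ge1$ satisfies
\begin{equation}\label{eq:sojourn}
\sum_{k=n}^m\alpha_k\one_D(x^k)\le\eps\Big(1+\sum_{k=n}^m\alpha_k\Big)\qquad\text{for all }m\ge n\ge n_0 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $D\neq\varnothing$. The weakly lower semicontinuous function $d(\cdot,F)$ has a positive minimum on $D$. So there is $h\in(0,\eps]$ such that the weakly compact set $D':=D+B(0,2Lh)$ is disjoint from $F$. By Theorem \ref{thm:visits} there is $N_0\ge1$ such that, for all $y\in B$ and all $N$, the number of $j<N$ with $T^jy\in D'$ is at most $N_0$ in the first case of Condition \ref{cond:joint}, and at most $N_0+\eps N/2$ in the second. Choose $n_0$ with $\alpha_k\le\min\{h,\eps h/(2N_0)\}$ for $k\ge n_0$.

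Cut $[n,m]$ into consecutive blocks on which the step-sizes add up to a number in $[h,2h]$, followed by a possibly empty remainder on which they add up to less than $h$. The remainder contributes at most $\eps$ to the left side of \eqref{eq:sojourn}. By nonexpansiveness,
\begin{equation}\label{eq:track}
\|x^k-T^{k-a}x^a\|\le L\sum_{i=a}^{k-1}\alpha_i\qquad(k\ge a\ge1).
\end{equation}
Hence, on a block $[a,b]$, $x^k\in D$ implies $T^{k-a}x^a\in D'$. In the first case this gives $\sum_{k=a}^b\alpha_k\one_D(x^k)\le\eps h/2$. In the second case the partial sums of $\one_D(x^k)-\eps/2$, starting at $a$ and ending in the block, are at most $N_0$. As the step-sizes are nonincreasing, summation by parts gives
\[
\sum_{k=a}^b\alpha_k\big(\one_D(x^k)-\eps/2\big)\le N_0\alpha_a\le\eps h/2 .
\]
In both cases $\sum_{k=a}^b\alpha_k\one_D(x^k)\le\eps\sum_{k=a}^b\alpha_k$. Adding over the blocks proves \eqref{eq:sojourn}.
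\end{proof}

\section{Data-compatibility of the hybrid subgradient method}\label{sec:main}

Three lemmas precede the main theorem. The first is the classical estimate for a subgradient step; compare \cite[Lemma 6.1]{CZZ}.

\begin{lemma}\label{lem:step}
For both versions of the HSM and every $z\in S$,
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_k\ip{g^k}{x^k-z}+\alpha_k^2\|g^k\|^2 .
\end{equation}
If $0<r\le\eta$, $f\le f^*+\eta$ on $B(z,r)$, and $f(x^k)>f^*+\eta$, then $\ip{g^k}{x^k-z}\ge r$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:fejer} follows from $Tz=z$ and nonexpansiveness. Under the further assumptions, $\ip{s^k}{x^k-z}\ge f(x^k)-f^*>r$. This settles the unnormalized case and shows that $s^k\ne0$. In the normalized case,
\[
\ip{s^k}{z+rg^k-x^k}\le f(z+rg^k)-f(x^k)<0,
\]
and we divide by $\|s^k\|$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that
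\begin{equation}\label{eq:level}
\{x\in T(H)\mid f(x)\le f^*+\eta\}\ \text{ is bounded for some }\eta>0 .
\end{equation}
Fix admissible step-sizes. For every $R_1$ there is $R$ such that all runs of Algorithm \ref{alg} with $\|x^1\|\le R_1$ are $R$-bounded.
\end{lemma}

\begin{proof}
Fix $z\in S$ and let $B(z,\rho)$ contain the set in \eqref{eq:level}. Choose $r\in(0,\eta]$ with $f\le f^*+\eta$ on $B(z,r)$, and $k_1\ge1$ with $\alpha_k\le2r$ for $k\ge k_1$. Each iteration increases $\|x^k-z\|$ by at most one. If $k\ge k_1$ and $\|x^k-z\|>\rho$, there is no increase, by Lemma \ref{lem:step}. Hence $\|x^k-z\|\le\max\{\|x^1-z\|+k_1,\rho+1\}$ for all $k\ge1$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $(T,f)$ be well-posed, let $B$ be a closed ball centered in $S$, and let $\delta>0$. For some integer $N\ge1$, the weak closure of
\[
A_N:=\{x\in B\mid d(x,T^N(B))\le1/N,\ f(x)\le f^*+1/N,\ d(x,S)\ge\delta\}
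\]
is disjoint from $F$.
\end{lemma}

\begin{proof}
The sets $A_N$ decrease because $T(B)\subset B$. If the claim is false, weak compactness gives a point $y\in F$ in the weak closure of every $A_N$. Choose inductively $\xi^n\in A_n$ with $|\ip{\xi^n-y}{\xi^i-y}|\le1/n$ for all $i<n$. The bounded sequence $\{\xi^n-y\}$ then tends to zero against every vector in its closed span, so $\xi^n\wto y$.

Pick $v^n\in B$ with $\|\xi^n-T^nv^n\|\le2/n$. Then $T^nv^n\wto y$ and
\[
f^*\le f(y)\le\liminf_nf(T^nv^n)\le\limsup_nf(T^nv^n)\le f^* .
\]
Thus $y\in S$, and well-posedness gives $d(T^nv^n,S)\to0$. This contradicts $d(\xi^n,S)\ge\delta$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $T:H\to H$ be nonexpansive with $F=\Fix(T)\ne\varnothing$.
\begin{enumerate}[\rm(I)]
\item The following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item Every orbit of $T$ converges weakly.
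\item For all admissible step-sizes and every target function $f$ with $(T,f)$ well-posed, the HSM is uniformly data-compatible with $(F,f)$.
\item For all admissible step-sizes and every $q\in H$, some run of the HSM with $f=\frac12\|\cdot-q\|^2$ converges in norm to $P_Fq$.
\end{enumerate}
\item Fix nonincreasing admissible step-sizes. The HSM is uniformly data-compatible with $(F,f)$ for every target function $f$ with $(T,f)$ well-posed if and only if every relatively compact orbit of $T$ converges.
\end{enumerate}
Both assertions also hold for the unnormalized variant.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume Condition \ref{cond:joint} and let $(T,f)$ be well-posed. We prove uniform data-compatibility, which gives (a)$\Rightarrow$(b) and the ``if'' part of (II).

Let $R,\tau>0$. Choose $z^0\in S$, a ball $B=B(z^0,\rho)\supset B(0,R)$, and a Lipschitz constant $L\ge1$ of $f$ on $B(z^0,\rho+1)$. In every $R$-bounded run,
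\begin{equation}\label{eq:L}
\|g^k\|\le L\quad\text{and}\quad\|x^{k+1}-Tx^k\|\le L\alpha_k\qquad(k\ge1).
\end{equation}
Put $\delta:=\tau/(2L)$. Let $N$ be given by Lemma \ref{lem:sep}, and let $D$ be the weak closure of $A_N$. Set
\[
r:=\frac1{NL},\qquad \beta:=2(L\rho+r),\qquad \eps:=\frac{\min\{r/2,\delta^2\}}{\beta}.
\]
By Theorem \ref{thm:inexact} there is $n_0>N$ such that \eqref{eq:sojourn} holds for all $R$-bounded runs. Increase $n_0$ so that, for $k\ge n_0$,
\begin{equation}\label{eq:small}
L\sum_{i=k-N}^{k-1}\alpha_i\le\frac1N,\qquad L^2\alpha_k\le\frac r2,\qquad \beta\alpha_k\le\delta^2 .
\end{equation}
Finally, choose $K>n_0$ with $r\sum_{k=n_0}^{K-1}\alpha_k>\rho^2+\delta^2$. None of these choices depends on the run.

Consider an $R$-bounded run and $k\ge n_0$. Put $z^k:=P_Sx^k\in B$ and $e_k:=\|x^k-z^k\|^2\le\rho^2$. By \eqref{eq:fejer}, \eqref{eq:L} and \eqref{eq:small},
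\begin{equation}\label{eq:always}
e_{k+1}\le e_k+(2L\rho+r/2)\alpha_k\le e_k+\delta^2 .
\end{equation}
By \eqref{eq:track} and \eqref{eq:small}, $d(x^k,T^N(B))\le1/N$. So if $e_k>\delta^2$ and $x^k\notin D$, then $f(x^k)>f^*+1/N$. Lemma \ref{lem:step}, with $z=z^k$ and $\eta=1/N$, then gives $e_{k+1}\le e_k-\frac32r\alpha_k$. Using \eqref{eq:always} when $x^k\in D$, we conclude that
\[
e_{k+1}\le e_k-\tfrac32r\alpha_k+\beta\alpha_k\one_D(x^k)\qquad\text{whenever }e_k>\delta^2 .
\]
Therefore, if $n_0\le n\le m$ and $e_k>\delta^2$ for all $k\in[n,m]$, then \eqref{eq:sojourn} yields
\begin{equation}\label{eq:descent}
e_{m+1}\le e_n+\delta^2-r\sum_{k=n}^m\alpha_k .
\end{equation}

Let $k\ge K$. By \eqref{eq:descent} and the choice of $K$, we cannot have $e_i>\delta^2$ for all $i\in[n_0,K-1]$. Let $i$ be the largest index in $[n_0,k]$ with $e_i\le\delta^2$. Then $e_{i+1}\le2\delta^2$ by \eqref{eq:always}. If $k\ge i+2$, then \eqref{eq:descent} with $n=i+1$ and $m=k-1$ gives $e_k\le3\delta^2$. In all cases
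\[
d(x^k,S)\le2\delta\le\tau\quad\text{and}\quad|f(x^k)-f^*|\le L\|x^k-z^k\|\le\tau .
\]

\emph{Proof of {\rm(b)}$\Rightarrow${\rm(c)}.} For $f=\frac12\|\cdot-q\|^2$ we have $S=\{z\}$ with $z=P_Fq$, and the pair is well-posed by Proposition \ref{prop:wp}. Every run is bounded. For Algorithm \ref{alg} this is Lemma \ref{lem:bounded}. For the unnormalized variant it follows from $\|x^{k+1}-z\|\le(1-\alpha_k)\|x^k-z\|+\alpha_k\|q-z\|$. So (b) implies that every run converges to $z$.

\emph{Proof of {\rm(c)}$\Rightarrow${\rm(a)}.} Suppose that an orbit $y^k=T^ky$ does not converge weakly. Its distance to each fixed point is nonincreasing. By Opial's lemma \cite{Op}, it would converge weakly if all its weak cluster points were in $F$. Hence $y^{k_i}\wto q\notin F$ for some $k_1<k_2<\cdots$. Define admissible step-sizes by $\alpha_{k_i}:=1/i$ and $\alpha_k:=2^{-k}$ for the other indices.

Suppose that a run for $f=\frac12\|\cdot-q\|^2$ converges to $z=P_Fq$. Then $g^k\to\kappa(z-q)$, where $\kappa=\|z-q\|^{-1}$ or $\kappa=1$, according to the version. By nonexpansiveness,
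\[
\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|^2-\alpha_kt_k,\qquad t_k:=2\ip{g^k}{x^k-y^k}-\alpha_k\|g^k\|^2 .
\]
The sequence $\{t_k\}$ is bounded, and $t_{k_i}\to2\kappa\|z-q\|^2>0$. Thus $\sum_k\alpha_kt_k=+\infty$, which is impossible.

\emph{Necessity in {\rm(II)}.} Let $\{T^ky\}$ be relatively compact, and let $Q$ be the closed convex hull of this orbit and one fixed point. Then $Q$ is compact. The function $f:=\frac12d(\cdot,Q)^2$ is a target function with $f^*=0$ and $S=F\cap Q$. Any sequence along which $f$ tends to zero is relatively compact, so $(T,f)$ is well-posed. Since $\partial f=\{0\}$ on $Q$, the orbit is a bounded run of the HSM. Hence $d(T^ky,F)\to0$. As $\|T^{k+i}y-T^ky\|\le2d(T^ky,F)$ for all $i\ge0$, the orbit is a Cauchy sequence.
\end{proof}

Combining this with Lemma \ref{lem:bounded} gives a statement that makes no assumption on the iterates.

\begin{corollary}\label{cor:main}
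Assume Condition \ref{cond:joint} and \eqref{eq:level}, and let $(T,f)$ be well-posed. For all $R_1,\tau>0$ there is an integer $K$ such that every run of Algorithm \ref{alg} with $\|x^1\|\le R_1$ satisfies
\[
d(x^k,\SOL(f,\Fix(T)))\le\tau\quad\text{and}\quad|f(x^k)-f^*|\le\tau\qquad\text{for all }k\ge K .
\]
If $T(H)$ is bounded, then \eqref{eq:level} is automatic and one $K$ serves all runs.
\end{corollary}

By Proposition \ref{prop:wp}(i), this contains Theorem \ref{thm:CZZ}. For a strongly convex target function, Condition \ref{cond:joint} is the only hypothesis left. As in \cite{CZZ}, the proof gives no explicit value of $K$.

We now drop well-posedness. Example \ref{ex:shift} shows that exceptional iterates must then be allowed. They are, however, rare.

\begin{theorem}\label{thm:weak}
Assume Condition \ref{cond:joint}, and let $f$ be any target function. Let $V$ be a weakly open neighborhood of $0$ and let $R,\tau,\theta>0$. There is an integer $K$ such that, for every $R$-bounded run of either version of the HSM, the set $\mathcal I$ of indices $k$ for which $x^k$ is not $(V,\tau)$-compatible with $(F,f)$ satisfies
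\[
\sum_{k\in\mathcal I,\ 1\le k\le m}\alpha_k\le\theta\sum_{k=1}^m\alpha_k\qquad\text{for all }m\ge K .
\]
\end{theorem}

\begin{proof}
Take $z^0$, $B=B(z^0,\rho)$ and $L$ as in the proof of Theorem \ref{thm:main}. For $G\subset H$ put
\[
\pi_m(G):=\frac{\sum_{k=1}^m\alpha_k\one_G(x^k)}{\sum_{k=1}^m\alpha_k},
\]
and call $G$ \emph{negligible} if $\pi_m(G)\to0$ uniformly over $R$-bounded runs. By Theorem \ref{thm:inexact}, weakly compact sets disjoint from $F$ are negligible.

The set $U:=(S+V)\cap\{f>f^*-\tau\}$ is weakly open and contains $S$. The weakly compact sets $D_\eta:=\{x\in B\setminus U\mid f(x)\le f^*+\eta\}$ decrease as $\eta\downarrow0$, and their intersection is disjoint from $F$. So $D_\eta\cap F=\varnothing$ for some $0<\eta\le\min\{1,\tau\}$, and this $D_\eta$ is negligible. Every point of $B$ that is not $(V,\tau)$-compatible lies in $D_\eta$ or in $G:=\{f>f^*+\eta\}$. It remains to prove that $G$ is negligible.

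Let $\eps>0$. If $z^0$ minimizes $f$ on $H$, put $v:=z^0$ and $D:=\varnothing$. Otherwise, convexity provides $v\in B(z^0,\eps)$ with $f(v)<f^*$, and we put $D:=\{x\in B\mid f(x)\le f(v)\}$. In both cases $D$ is negligible. For $x^k\in B\setminus D$ we have $f(x^k)\ge f(v)$, so $\ip{g^k}{x^k-v}\ge0$. Together with \eqref{eq:L} and Lemma \ref{lem:step} for $r=\eta/L$, this gives
\[
\ip{g^k}{x^k-z^0}\ge r\one_G(x^k)-L\eps-L\rho\one_D(x^k)\qquad(k\ge1).
\]
Summing \eqref{eq:fejer} with $z=z^0$, we obtain
\[
r\pi_m(G)\le L\eps+L\rho\,\pi_m(D)+\frac{\rho^2+L^2\sum_{k=1}^m\alpha_k^2}{2\sum_{k=1}^m\alpha_k}.
\]
The last two terms tend to zero uniformly over the runs, and $\eps$ is arbitrary.
\end{proof}

\section{The string-averaging hybrid subgradient method}\label{sec:string}

Let $O_1,\dots,O_m:H\to H$ be nonexpansive, with $\mathcal F:=\bigcap_i\Fix(O_i)\ne\varnothing$. A string operator is a finite composition of these operators. Let
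\begin{equation}\label{eq:O}
O:=\sum_{t=1}^\Theta\lambda_tU_t,\qquad\lambda_t>0,\quad\sum_{t=1}^\Theta\lambda_t=1,
\end{equation}
where $U_1,\dots,U_\Theta$ are string operators and each $O_i$ occurs in at least one of them. The string-averaging HSM (SA-HSM) of \cite{CZZ} is Algorithm \ref{alg} with $T=O$. Its data-compatibility is proved in \cite[Theorem 7.3]{CZZ} under three hypotheses: each $O_i(H)$ is relatively compact, the orbits of $O$ converge in norm, and the following condition holds.

\begin{condition}\label{cond:strict}
Whenever $O_iy\ne y$, some $z\in\mathcal F$ satisfies $\|O_iy-z\|<\|y-z\|$.
\end{condition}

We show that no hypothesis on the orbits is needed. For linear operators the next proposition follows from a theorem of Foguel \cite{Fog}.

\begin{proposition}\label{prop:strict}
Suppose that for every $y\notin F$ there is $z\in F$ with $\|Ty-z\|<\|y-z\|$. Then $T$ satisfies Condition \ref{cond:weak}.
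\end{proposition}

\begin{proof}
Let $T^{k_i}y\wto q$, where $k_1<k_2<\cdots$. By Opial's lemma it suffices to prove that $q\in F$. Relation \eqref{eq:means} holds with $y^n=y$ and $w^n$ uniform on $\{k_1,\dots,k_n\}$. Take $\{u^j\}$ from Lemma \ref{lem:rep}, with $p=0$. By Proposition \ref{prop:erg}(i), it suffices to show that every weak cluster point $v$ of $\{u^j\}$ is zero.

Choose $j_n\to\infty$ with $u^{j_n}\wto v$ and $u^{j_n+1}\wto v'$. By the uniformity in Lemma \ref{lem:corr}(i),
\[
\|v'\|^2-\|v\|^2=\lim_n\lim_l\big(\ip{u^{j_n+1}}{u^{j_l+1}}-\ip{u^{j_n}}{u^{j_l}}\big)=0 .
\]
Applying \eqref{eq:lyap} at the point $v$ with $j=j_n$ and passing to the limit gives $\|Tv-v'\|^2\le\|v'\|^2-\|v\|^2$. Hence $Tv=v'$.

For $z\in F$, \eqref{eq:lyap} at the point $z$ shows that $\ip{z}{u^j}$ is nondecreasing. Its Ces\`aro limit is zero, so $\ip{z}{v}=\ip{z}{v'}=0$. Thus $\|Tv-z\|=\|v-z\|$ for all $z\in F$, and the hypothesis forces $v\in F$. Taking $z=v$ gives $\|v\|^2=0$.
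\end{proof}

\begin{theorem}
Assume Condition \ref{cond:strict}, let $O$ be as in \eqref{eq:O}, and let the step-sizes be admissible. Then $\Fix(O)=\mathcal F$, and the conclusion of Theorem \ref{thm:weak} holds for the SA-HSM and every target function $f$. If $(O,f)$ is well-posed, the SA-HSM is uniformly data-compatible with $(\mathcal F,f)$.
\end{theorem}

\begin{proof}
We start as in \cite[Proposition 7.1]{CZZ}. Let $y\notin\mathcal F$. Some string $U_t$ contains an operator that moves $y$. Let $O_i$ be the first such operator applied in that string, and take $z$ from Condition \ref{cond:strict}. Then $\|U_ty-z\|\le\|O_iy-z\|<\|y-z\|$. No other string increases the distance to $z$, so $\|Oy-z\|<\|y-z\|$. Hence $\Fix(O)=\mathcal F$, and $O$ satisfies Condition \ref{cond:weak} by Proposition \ref{prop:strict}. Now apply Theorems \ref{thm:main} and \ref{thm:weak}.
\end{proof}

Inconsistent constraints are treated in \cite{CZZ} through the operators $\sum_i\lambda_iP_{C_i}$ and $P_CP_Q$. These are averaged, so they satisfy Condition \ref{cond:weak} whenever they have a fixed point. The results of Section \ref{sec:main} therefore apply to them for arbitrary closed convex sets.

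\section{A consequence for Halpern's iteration}\label{sec:halpern}

Finally, Theorem \ref{thm:main} identifies the largest class of operators on a Hilbert space to which the convergence theorems of \cite{CC,Sae,Su07} extend.

\begin{theorem}
Let $C\subset H$ be closed and convex, and let $T:C\to C$ be nonexpansive with a fixed point. The iteration
\[
y^{k+1}=\alpha_kq+(1-\alpha_k)Ty^k
\]
converges in norm to $P_{\Fix(T)}q$ for all $q,y^0\in C$ and all admissible $\{\alpha_k\}$ if and only if $\{T^jy\}$ converges weakly for every $y\in C$.
\end{theorem}

\begin{proof}
The operator $\widetilde T:=TP_C$ is nonexpansive on $H$ and has the same fixed points as $T$. It satisfies Condition \ref{cond:weak} exactly when all orbits of $T$ converge weakly. The points $x^k:=Ty^k$ obey
\[
x^{k+1}=\widetilde T\big(x^k-\alpha_k(x^k-q)\big),
\]
so they form a run of the unnormalized HSM for $f=\frac12\|\cdot-q\|^2$. Since $\alpha_k\to0$, one of the sequences $\{x^k\}$, $\{y^k\}$ converges to $P_{\Fix(T)}q$ if and only if the other does.

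If the orbits converge weakly, then every such run converges to $P_{\Fix(T)}q$, by Theorem \ref{thm:main} and the proof of (b)$\Rightarrow$(c). If they do not, the proof of (c)$\Rightarrow$(a) provides admissible step-sizes and a point $q$ for which no run converges to $P_{\Fix(T)}q$. This $q$ is a weak cluster point of an orbit, so it belongs to $C$.
\end{proof}

\end{document}
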